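\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Uniqueness of $G$-Symmetric Quasi-Values:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kubena and Franek determined the groups $G\leq S_n$ that can replace $S_n$ in Shapley's symmetry axiom for $n$-player games without destroying the uniqueness of the value. They are $S_n$, the alternating group $A_n$ for $n>3$, and $PGL(2,5)$ acting on six players. The original proof depends on the classification of set-transitive groups. We give a short self-contained proof, based on a non-identity element of $G$ with the largest number of fixed points. It needs no earlier classification, no theory of primitive groups and no result on the distribution of primes.
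\end{abstract}

\section{Introduction}
A cooperative game records the profit that each coalition of players can earn, and a value is a rule for dividing the total profit. Shapley~\cite{Shapley} showed that on a finite set of players exactly one such rule is linear, efficient, symmetric and gives nothing to null players. Rules that satisfy these axioms, except possibly symmetry, are known as quasi-values~\cite{GM}.

Kubena and Franek~\cite{KF} asked what happens if symmetry is imposed only for a group $G$ of permutations of the $n$ players. Their main theorem says that the quasi-value remains unique exactly when $G$ is \emph{supertransitive}, that is, when the stabilizer of every coalition is transitive on that coalition, and it lists all such groups. The difficulty lies in the list. They extract it from the classification of set-transitive groups by Beaumont and Peterson~\cite{BP}, which rests on the existence of primes somewhat larger than $n/2$ and on bounds for multiple transitivity (see also~\cite{Betz}). They also mention a proof by M.~Jordan~\cite{MO}, which we have not been able to consult.

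The shortest earlier route known to us is a standard one, used for a related problem in~\cite{AAC}. For $n\geq 8$, Bertrand's postulate provides a prime $p$ with $n/2<p\leq n-3$. A supertransitive group is primitive and contains a $p$-cycle, so it contains $A_n$ by a theorem of C.~Jordan~\cite[Theorem 13.9]{Wielandt}. This is quick to state, but it relies on two substantial theorems, and the degrees $n\leq 7$, where the exceptional group occurs, need another argument.

In this work, we take the prime from the group itself and treat all degrees together. We choose an element of prime order $p$ with as many fixed points as possible. If it is a single cycle, a short argument gives $p\leq 3$. Otherwise, we find a set $B$ such that every element acting on $B$ as a $p$-cycle has exactly one fixed point outside $B$. Disjoint cycles must share this point. This observation and one count of $|G|$ force $p=2$ and $n=6$. The only general tools in the classification are the orbit-stabilizer formula and, to recognize $PGL(2,5)$, Sylow's theorem for a group of order $20$.

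Several ingredients are borrowed, and we prove each in the form we need. The reduction from games to groups is that of~\cite{KF}, as is the remark that supertransitive groups are set-transitive. Lemma~\ref{cycles} and the commutator in Case~1 of the Appendix are easy instances of C.~Jordan's arguments on groups containing a cycle~\cite[\S 13]{Wielandt}. Comparing the fixed points of commuting elements is familiar from his treatment of sharply $4$-transitive groups~\cite[\S 7.6]{DM}. Our contribution is the use of the set $B$ and the resulting count (Case~2), which make Bertrand's postulate unnecessary and produce the exceptional group directly.

The second section fixes the notation. The third section states the main theorem and reduces it to group theory; the dimension formula of~\cite{KF} is obtained on the way. The fourth section contains two examples. The last section (Appendix) gives the new proof of the classification.

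\section{Definitions and notation}
\subsection{Cooperative games}
Throughout, $\Omega$ is a finite set of $n\geq 1$ players. A \emph{game} is a real function $v$ on the subsets of $\Omega$ with $v(\emptyset)=0$. A permutation $g$ of $\Omega$ acts on games by $(g\cdot v)(R)=v(g^{-1}R)$. A player $i$ is \emph{null} in $v$ if $v(R\cup\{i\})=v(R)$ for all $R$. We identify additive games with vectors in $\R^\Omega$.

\begin{definition}
A \emph{quasi-value} is a linear map $\varphi$ from games to $\R^\Omega$ such that $\sum_i\varphi_i(v)=v(\Omega)$ for all $v$ (efficiency) and $\varphi_i(v)=0$ whenever $i$ is null in $v$ (null-player property). For a group $G\leq S_\Omega$, it is \emph{$G$-symmetric} if $\varphi_{gi}(g\cdot v)=\varphi_i(v)$ for all $g\in G$, all $i$ and all $v$. We write $\mathcal{A}_G$ for the set of $G$-symmetric quasi-values.
\end{definition}

For $R\neq\emptyset$, the \emph{unanimity game} $u_R$ equals $1$ on the supersets of $R$ and $0$ elsewhere. By M\"obius inversion these games form a basis, and
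\begin{equation}\label{dividends}
v=\sum_{R\neq\emptyset}\Delta_v(R)\,u_R,\qquad
\Delta_v(R)=\sum_{T\subseteq R}(-1)^{|R|-|T|}v(T).
\end{equation}

\subsection{Group theory}\label{groups}
For $G\leq S_\Omega$ and $A\subseteq\Omega$, let $G_A=\{g\in G;\ gA=A\}$. The set of orbits of $G$ on a set $Y$ is written $Y/G$. The group is \emph{$k$-transitive} if it is transitive on ordered $k$-tuples of distinct points. The \emph{support} $\supp(g)$ is the set of points moved by $g$. A \emph{$p$-cycle} is a permutation with one cycle of length $p$ that fixes all other points.

\begin{definition}
A group $G\leq S_\Omega$ is \emph{supertransitive} if $G_A$ is transitive on $A$ for every nonempty $A\subseteq\Omega$.
\end{definition}

A permutation $h$ of $\Z_p$ that normalizes the group generated by $t:x\mapsto x+1$ is \emph{affine}. Indeed, $hth^{-1}=t^\lambda$ means $h(x+1)=h(x)+\lambda$, so $h(x)=\lambda x+h(0)$.

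The group $PGL(2,5)$ consists of the $120$ fractional linear transformations of $\Z_5\cup\{\infty\}$. It is $3$-transitive, and it is generated by the affine maps and $x\mapsto 1/x$. It is isomorphic to $S_5$, and its conjugates in $S_6$ are the images of the \emph{exotic embeddings} $S_5\hookrightarrow S_6$ of~\cite{KF}.

\section{Dimension and uniqueness of $G$-symmetric quasi-values}
Let $\chi$ be the set of nonempty subsets of $\Omega$ and let $X=\{(i,R);\ i\in R\subseteq\Omega\}$. A linear map $\varphi$ from games to $\R^\Omega$ is given by arbitrary numbers $a_{iR}=\varphi_i(u_R)$.

Players outside $R$ are null in $u_R$, so the null-player property requires $a_{iR}=0$ for $i\notin R$. This condition is also sufficient. If $i$ is null in $v$ and $i\in R$, then the terms for $T$ and $T\cup\{i\}$ in $\Delta_v(R)$ cancel, so $\varphi_i(v)=\sum_{R\ni i}\Delta_v(R)a_{iR}=0$ by~(\ref{dividends}). Efficiency and symmetry are linear in $v$, so they can be tested on the basis, where $u_R(\Omega)=1$ and $g\cdot u_R=u_{gR}$. This proves the following.

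\begin{lemma}\label{weights}
The elements of $\mathcal{A}_G$ correspond to the real families $(a_{iR})_{(i,R)\in X}$ that are constant on the $G$-orbits in $X$ and satisfy $\sum_{i\in R}a_{iR}=1$ for all $R\in\chi$.
\end{lemma}

The family $a_{iR}=1/|R|$ always qualifies. It gives the Shapley value.

\begin{theorem}[Kubena and Franek]\label{dimension}
For every $G\leq S_\Omega$, the set $\mathcal{A}_G$ is an affine space of dimension
\begin{equation}\label{dim}
|X/G|-|\chi/G|=\sum_R\big(|R/G_R|-1\big),
\end{equation}
where $R$ runs over representatives of the $G$-orbits in $\chi$.
\end{theorem}
\begin{proof}
Lemma~\ref{weights} gives one unknown for each orbit in $X$ and one equation for each orbit in $\chi$. The unknowns in the equation for $R$ correspond to the $G_R$-orbits in $R$. They have positive coefficients and occur in no other equation. $\square$
\end{proof}

A permutation with $c$ cycles, $j$ of them of length one, fixes $j2^{c-1}$ elements of $X$ and $2^c-1$ elements of $\chi$. So Burnside's lemma turns~(\ref{dim}) into the other form given in~\cite{KF}, namely $(\partial Z_G/\partial x_1-Z_G)(2,\ldots,2)+1$, where $Z_G$ is the cycle index of $G$.

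We come to the main theorem.

\begin{theorem}[Kubena and Franek]\label{main}
Let $|\Omega|=n$ be finite and $G\leq S_\Omega$. The Shapley value is the only $G$-symmetric quasi-value if and only if $G$ is supertransitive. This happens exactly in the following cases:
\begin{itemize}
\item $G=S_\Omega$;
\item $n>3$ and $G=A_\Omega$;
\item $n=6$ and $G=PGL(2,5)$ for some labelling of $\Omega$ by $\Z_5\cup\{\infty\}$.
\end{itemize}
\end{theorem}
\begin{proof}
The sum in~(\ref{dim}) vanishes if and only if each $G_R$ has a single orbit on $R$. This is the first assertion. The list is established in the Appendix. $\square$
\end{proof}

\section{Examples}
{\bf Example 1.} (Three players) Let $\Omega=\Z_3$ and $G=A_3$. The two-element coalitions form one orbit and have trivial stabilizers, so $\dim\mathcal{A}_G=1$. In the game $u_{\{i,i+1\}}$, player $i$ receives an arbitrary share $\alpha$, independent of $i$, and player $i+1$ receives $1-\alpha$.

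\bigskip\noindent
{\bf Example 2.} (Six players) Let $G=PGL(2,5)$ and $B=\{0,1,\infty\}$. The three transpositions of $B$ are induced by
$$x\mapsto 1-x,\qquad x\mapsto 1/x,\qquad x\mapsto x/(x-1).$$
Each of these maps fixes exactly one player outside $B$, namely $3$, $4$ and $2$, respectively. Case~2 below finds such a correspondence in any supertransitive group where an element of prime order with the most fixed points is not a single cycle. It then shows that there is room for it only when $n=6$.

\section{Appendix}
It remains to prove the following statement.

\begin{theorem}\label{classification}
The supertransitive subgroups of $S_n$ are $S_n$ itself, $A_n$ for $n>3$, and the conjugates of $PGL(2,5)$ for $n=6$.
\end{theorem}

We need one lemma.

\begin{lemma}\label{cycles}
Let $p$ be a prime and let $K$ be a permutation group on a finite set $B$ with $|B|\geq p$. If the $p$-cycles in $K$ generate a transitive group, then $|K|\geq |B|!/(p-1)!$.
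\end{lemma}
\begin{proof}
Take a longest sequence $c_0,\ldots,c_r$ of $p$-cycles in $K$ such that each $c_j$ with $j\geq 1$ moves exactly one point not moved by its predecessors. The group $\langle c_0,\ldots,c_j\rangle$ is transitive on the $p+j$ points it moves, and the stabilizer of the new point contains $\langle c_0,\ldots,c_{j-1}\rangle$. Hence $|K|\geq p(p+1)\cdots(p+r)$, and it suffices to show that $D=\bigcup_j\supp(c_j)$ equals $B$.

If not, some $p$-cycle $c\in K$ moves points both inside and outside $D$. Choose it with $E=\supp(c)\setminus D$ as small as possible. The sequence cannot be extended, so $2\leq|E|<p$. As $p$ is prime, we may replace $c$ by a power and assume that $c(x)\in E$ for some $x\in E$. There is also a point $y\in D$ with $c(y)\in E$, and some $c_j$ moves $y$. The support of $cc_jc^{-1}$ is $c(\supp(c_j))\subseteq D\cup E$. It contains $c(y)$ but not $c(x)$, and it meets $D$ because $|E|<p$. This contradicts the choice of $c$. $\square$
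\end{proof}

\begin{proof}[of Theorem~\ref{classification}]
Let $G$ be supertransitive on $\Omega$. If $n\leq 2$, transitivity gives $G=S_n$, so let $n\geq 3$. We use two consequences of the definition.
\begin{itemize}
\item[(a)] $G_A$ is transitive on $\Omega\setminus A$ as well as on $A$, because $G_A=G_{\Omega\setminus A}$.
\item[(b)] $G$ is transitive on the subsets of each size. Indeed, an element of $G_U$ sending $i\in U$ to $j\in U$ maps $U\setminus\{i\}$ to $U\setminus\{j\}$, and any two sets of equal size are joined by a chain of such exchanges.
\end{itemize}
Let $m$ be the largest number of fixed points of a non-identity element of $G$, and put $s=n-m$. By (a), the stabilizer of a point is nontrivial, so $m\geq 1$. An element of $G$ is determined by its values on any $m+1$ points, whence
\begin{equation}\label{upper}
|G|\leq n(n-1)\cdots(n-m)=\frac{n!}{(s-1)!}.
\end{equation}
Choose $g\neq 1$ in $G$ with $m$ fixed points, and let $F$ be the set of these points. Passing to a power, we may assume that $g$ has prime order $p$; by maximality of $m$ this does not change $F$. Then $p$ divides $s$.

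\medskip\noindent
{\bf Case 1: $s=p$.}
Now $g$ is a $p$-cycle, so by (b) every $p$-element set is the support of a $p$-cycle in $G$. If $p\leq 3$, it follows that $G$ is $S_n$ or $A_n$. The group $A_3$ is excluded, since none of its elements exchanges two points.

Suppose that $p\geq 5$. The $p$-cycles show that the pointwise stabilizer of any set of at most $m$ points is transitive on the remaining points. Thus $G$ is $(m+1)$-transitive, equality holds in~(\ref{upper}), and the pointwise stabilizer of $F$ has order $p$. This stabilizer is therefore $\langle g\rangle$, and it is normal in $G_F$.

If $m\geq 3$, identify $\supp(g)$ with $\Z_p$ so that $g(x)=x+1$. By $(m+1)$-transitivity, there are $a,b\in G_F$ that fix $0$ and induce on $F$ two transpositions with exactly one common point. They normalize $\langle g\rangle$, so on $\Z_p$ they have the form $x\mapsto\lambda x$ and commute there. Hence $aba^{-1}b^{-1}$ is a $3$-cycle. It moves fewer than $s$ points, a contradiction.

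If $m\leq 2$, consider the stabilizer of an $(m+1)$-element set. It has order $(m+1)!$ and is transitive on the other $p-1\geq 4$ points. So $p-1$ divides $(m+1)!$, which forces $m=2$, $p=7$ and $|G|=9\cdot 8\cdot 7$. But then no subgroup of $G$ is transitive on a $5$-element set, again a contradiction.

\medskip\noindent
{\bf Case 2: $s\geq 2p$.}
Let $B$ consist of the $p$ points of one nontrivial cycle of $g$ and of $m-1$ points of $F$. Put $C=\Omega\setminus B$ and $K=G_B$. Then
$$k:=|B|=m+p-1>m,\qquad |C|=s-p+1\geq 3.$$
In particular, $K$ acts faithfully on $B$. Let $P$ be the set of elements of $K$ that act on $B$ as $p$-cycles. It contains $g$ and is closed under conjugation in $K$.

Each $c\in P$ has order $p$ and $|C|\equiv 1\pmod p$, so $c$ fixes a point of $C$. As $c$ already fixes $m-1$ points of $B$, this point is unique. Call it $f(c)$. Clearly $f(hch^{-1})=h(f(c))$ for $h\in K$, and this has two consequences.
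\begin{itemize}
\item[(i)] The map $f:P\to C$ is onto, because $K$ is transitive on $C$.
\item[(ii)] If $c,d\in P$ have disjoint supports in $B$, then $f(c)=f(d)$. Indeed, they commute by faithfulness, so $d$ fixes $f(c)$.
\end{itemize}

We claim that $\langle P\rangle$ is transitive on $B$. Otherwise $B$ splits into two nonempty $\langle P\rangle$-invariant parts, and each member of $P$ has its $p$-cycle in one of them. Both parts occur, because $K$ is transitive on $B$. Then (ii) makes $f$ constant, contrary to~(i).

Now (\ref{upper}), (b) and Lemma~\ref{cycles} give
$$\frac{n!}{(s-1)!}\ \geq\ |G|=\binom{n}{k}|K|\ \geq\ \frac{n!}{(s-p+1)!\,(p-1)!},$$
that is, $\binom{s}{p-1}\leq s$. For $p\geq 3$ and $s\geq 2p$ we would have $\binom{s}{p-1}\geq\binom{s}{2}>s$. Hence $p=2$. Lemma~\ref{cycles} then says that $K$ induces all of $S_B$, so $G$ is $k$-transitive by~(b).

Thus $f$ is a function on all transpositions of $B$. It takes $|C|\geq 3$ values, so $k\geq 3$. If $k\geq 5$, any two overlapping transpositions are disjoint from a common third one, and $f$ would be constant by (ii). So $k$ is $3$ or $4$. In both cases $f$ takes at most three values, since the six transpositions of a $4$-element set form three disjoint pairs. Therefore $|C|=3$, $s=4$, and $g$ is a product of two transpositions.

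If $k=4$, then $G$ is $4$-transitive on seven points. It contains the conjugates $(1\,2)(3\,4)$ and $(1\,2)(3\,5)$ of $g$, whose product is a $3$-cycle. This contradicts $s=4$. So $k=3$, $n=6$ and $|G|=\binom{6}{3}\cdot 3!=120$.

To identify $G$, call one point $\infty$. Its stabilizer has order $20$, so by Sylow's theorem it has a normal subgroup of order $5$. Label the other points by $\Z_5$ so that this subgroup consists of the translations. The stabilizer is then the group of all $20$ affine maps. By $3$-transitivity, some $h\in G$ exchanges $0$ and $\infty$ and fixes $1$. It normalizes the pointwise stabilizer of $\{0,\infty\}$, which consists of the maps $\mu_\lambda:x\mapsto\lambda x$. Evaluating at $1$ gives $h\mu_\lambda h^{-1}=\mu_{h(\lambda)}$. So $h$ restricts to an automorphism of the cyclic group $\Z_5^{*}$ of order $4$, that is, to the identity or the inversion. Since $s=4$, $h$ is not a transposition, and therefore $h(x)=1/x$. Thus $G$ contains $PGL(2,5)$, and the two groups have the same order.

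\medskip\noindent
{\bf The listed groups are supertransitive.}
Given distinct $i,j\in A$, we need an element that preserves $A$ and sends $i$ to $j$. In $S_n$, take $(i\,j)$. In $A_n$ with $n>3$, take a $3$-cycle inside $A$ if $|A|\geq 3$, and the product of $(i\,j)$ with a disjoint transposition if $|A|=2$. In $PGL(2,5)$, use $3$-transitivity. If $|A|\leq 3$, every permutation of $A$ is induced by an element of the group. If $|A|\geq 4$, we can send $i$ to $j$ while fixing the at most two points outside $A$. $\square$
\end{proof}

\begin{thebibliography}{9}
\bibitem{AAC}
J.~Andr\'e, J.~Ara\'ujo, and P.~J. Cameron.
The classification of partition homogeneous groups with applications to semigroup theory.
arXiv:1304.7391, 2013.

\bibitem{BP}
R.~A. Beaumont and R.~P. Peterson.
Set-transitive permutation groups.
\emph{Canadian Journal of Mathematics}, 7:35--42, 1955.

\bibitem{Betz}
A.~Betz, M.~Chao-Haft, T.~Gong, T.~M. Keller, A.~Ter-Saakov, and Y.~Yang.
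Finite permutation groups with few orbits under the action on the power set.
arXiv:1908.00613, 2019.

\bibitem{DM}
J.~D. Dixon and B.~Mortimer.
\emph{Permutation Groups}. Springer, 1996.

\bibitem{GM}
I.~Gilboa and D.~Monderer.
Quasi-values on subspaces.
\emph{International Journal of Game Theory}, 19(4):353--363, 1991.

\bibitem{MO}
M.~Jordan.
Super-transitive group action. MathOverflow contribution,
\texttt{mathoverflow.net/questions/71917}, as cited in~\cite{KF}.

\bibitem{KF}
A.~A. Kubena and P.~Franek.
Symmetries of quasi-values.
arXiv:1207.4738, 2012.

\bibitem{Shapley}
L.~S. Shapley.
A value for $n$-person games.
\emph{Annals of Mathematics Studies}, 28:307--317, 1953.

\bibitem{Wielandt}
H.~Wielandt.
\emph{Finite Permutation Groups}. Academic Press, 1964.
\end{thebibliography}

\end{document}
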